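# GENERIC WELL-POSEDNESS AND OPTIMAL CONTROL OF PARABOLIC SYSTEMS WITH MERELY CONTINUOUS NONLINEARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study parabolic systems $\dot x+A(t,x)=f(t,z,x)+g$ on a bounded Lipschitz domain of any dimension. The operator $A:H_0^1\to H^{-1}$ is Lipschitz and strongly monotone up to a lower order term. The perturbation $f$ acts pointwise, has linear growth, and is only continuous in the state. For each bounded initial value, we prove that the solution is unique and stable for a residual set of forces $g\in L^2(0,T;H^{-1})$. Every solution, for any force, is a limit of such unique solutions. For systems with a compact control set and a continuous cost, it follows that the relaxation theorem holds for generic $g$, and that the optimal cost is approached by controls which determine the state. We also show that generic uniqueness fails for ordinary differential equations.

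**Keywords.** Continuous nonlinearities, Generic uniqueness, Monotone operator, Relaxation, Optimality.

## 1. Introduction

Papageorgiou ([2], [3]) and Zhang and Xiang ([1]) studied the control of evolution equations whose principal part is of monotone type and whose perturbation is not. In [1] the perturbation is only continuous, so one control may have many trajectories. The existence theorem therefore gives an optimal *pair*, and applying the optimal control need not produce the optimal state. Relaxation can also fail under mere continuity, as Pliś showed ([4]). This raises two questions. How exceptional is nonuniqueness, and can the optimal cost be enforced?

We answer both for the system

$$\dot x+A(t,x)=f(t,z,x)+g,\qquad x(0)=x_0,$$

in the triple $H_0^1\hookrightarrow L^2\hookrightarrow H^{-1}$, with any number of components and space variables. We take growth exponent $p=2$. The operator $A$ is Lipschitz and strongly monotone up to a lower order term, and may be nonlocal. The perturbation $f$ is a Carathéodory function of linear growth, with no modulus of continuity. The initial value is fixed and bounded; for bounded $f$ it may be any element of $L^2$.

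- Theorem 1 gives uniqueness and stability for a residual set of $g\in L^2(0,T;H^{-1})$. It also shows that an arbitrarily small change of force selects any prescribed solution, to any accuracy.
- Theorem 2 concerns compact control sets and continuous costs. For generic $g$, every relaxed trajectory and its cost are approximated by ordinary controls having exactly one trajectory.
- Theorem 3 gives, for each $\alpha<1/2$, an $\alpha$-Hölder ordinary differential system which has infinitely many solutions for every force in $L^2$. So Theorem 1 is false in the abstract setting of [1], and its proof has to use the space variable.

Classical generic results perturb the nonlinearity, and use the density of locally Lipschitz maps ([5]-[7]). Here the nonlinearity is fixed. Uniqueness for a dense set of forces, in suitable weak norms, is known for the Navier–Stokes equations ([8]), where smooth trajectories are unique. In our setting even the zero trajectory need not be.

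The closest work is on regularization by noise. For ordinary equations, see Davie ([9]), Catellier and Gubinelli ([10]), Galeati and Gubinelli ([11]) for generic paths, and Gerencsér ([12]) for smooth noise and Hölder exponents above $1/2$. Counterexamples for random noises or random fields are in [13] and [14]. For the scalar one-dimensional heat equation with white noise see [15] and [16], and for semilinear equations with Hölder drift see [17]. Bechtold and Wichmann ([18]) treat $p$-Laplace systems; they obtain existence, and uniqueness for monotone drift. The noises in [15]-[18] do not belong to $L^2(0,T;H^{-1})$, whereas our perturbations must be small in that space. To our knowledge, Theorem 1 is new for systems even when $A=-\Delta$.

The idea of averaging a nonlinearity along an oscillating path comes from [9], [10] and from the dither technique of control engineering ([19]). We use two Gaussian perturbations. The first is added to the state. It makes the part of $f$ at scales above $2^{-J}$ act like a Lipschitz map whose constant is a small multiple of $J$. The second is added to the force, and reduces the rest of $f$ to size $2^{-\beta J}$ in a weak norm. Continuity of $f$ makes the energy of the first perturbation tend to zero.

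## 2. Preliminaries

Let $G\subset\mathbb R^n$ be a bounded Lipschitz domain, $n,N\ge1$, $I=[0,T]$, $G_T=(0,T)\times G$ and $D=n+2$. We set

$$H=L^2(G,\mathbb R^N),\quad X=H_0^1(G,\mathbb R^N),\quad V=L^2(I,X),\quad W=\{x\in V:\dot x\in V^*\}.$$

The norms of $H$, $X$, $X^*$ are $|x|$, $\|x\|=|\nabla x|$ and $\|x\|_*$. The space-time $L^s$ norm is $\|\cdot\|_s$. The embedding $W\hookrightarrow C(I,H)$ is continuous and $W\hookrightarrow L^2(G_T)$ is compact ([20]). Constants $C,c>0$ depend only on $n,N,G,T$ and the constants in the hypotheses.

For $P=(t,z)$, put $|P|=\max(|t|^{1/2},|z_1|,\dots,|z_n|)$. Distances in $\mathbb R^{1+n}$ refer to this metric. If $\rho$ is a power of two, a *cell of size* $\rho$ is a set

$$K=[i\rho^2,(i+1)\rho^2)\times\rho\,(m+[0,1)^n),\qquad i\in\mathbb Z,\ m\in\mathbb Z^n.$$

It has measure $\rho^D$. We write $v_K$ for the mean of $v$ on $K$, and $E_\rho v$ for the function equal to $v_K$ on each cell $K$ of size $\rho$. Sums over $\rho$ run over powers of two.

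For a box $K=K_t\times K_z$ and $\Lambda\ge0$, define

$$[v]_K^2=\int_K|\nabla_z v|^2+\int_{K_z}\int_{K_t}\int_{K_t}\frac{|v(t,z)-v(s,z)|^2}{|t-s|^2},\qquad \|v\|_{\Lambda,K}^2=[v]_K^2+\Lambda\int_K|v|^2 .$$

These squares are superadditive over disjoint boxes. We omit $K$ when $K=\mathbb R^{1+n}$. Let $\mathcal E$ be the space of $v\in L^2(\mathbb R,X)$, extended by zero outside $G$, with $[v]<\infty$. For $h\in V^*$, put

$$\langle\!\langle h,v\rangle\!\rangle=\int_I\langle h,v\rangle\,dt,\qquad [h]_*=\sup\{\langle\!\langle h,v\rangle\!\rangle:v\in\mathcal E,\ [v]\le1\}\le\|h\|_{V^*}.$$

Let $K$ be a cell of size $\rho\le1$, and let $e_\nu$, $\nu=(\nu_0,\nu')\in\mathbb N_0^{1+n}$, be the orthonormal cosine basis of $L^2(K)$. Put $\omega_\nu=(\nu_0+|\nu'|^2)/\rho^2$. Even reflection and Parseval's identity give

$$\sum_\nu\omega_\nu\Big|\int_Kve_\nu\Big|^2\le C[v]_K^2,\qquad\text{and hence}\qquad \|v-v_K\|_{L^2(K)}\le C\rho[v]_K. \tag{2.1}$$

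Let $s=2D/(D-1)$. A function constant on cells of size $\rho'$ satisfies $\|u\|_s\le\rho'^{-1/2}\|u\|_2$. Applying this to $v_K$ and to $E_{\rho'/2}v-E_{\rho'}v$, $\rho'\le\rho$, we get

$$\|v\|_{L^s(K)}\le C\|v\|_{\rho^{-2},K}. \tag{2.2}$$

Let $G_T^\rho$ be the set of points of $G_T$ within distance $\rho$ of $\partial G_T$. Hardy's inequality and the embedding $H^{1/2}(\mathbb R,H)\hookrightarrow L^{20}(\mathbb R,H)$ give

$$\int_{G_T^\rho}|v|^2\le C\rho^{9/5}[v]^2,\qquad v\in\mathcal E. \tag{2.3}$$

For any box $K$, if $|\zeta(t)|\le M$ and $|\zeta'(t)|\le M\Lambda$ on $K_t$, then $\int_{K_t}|\zeta(t)-\zeta(s)|^2|t-s|^{-2}ds\le CM^2\Lambda$. Therefore

$$\|\zeta v\|_{\Lambda,K}\le CM\|v\|_{\Lambda,K}. \tag{2.4}$$

We need two facts from probability. Suppose that $Y_1,\dots,Y_m$ are bounded by $M$ and split into at most $2^{n+1}$ classes of independent variables. Hoeffding's inequality ([21]), applied to each class and component, gives

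$$\mathbb P\Big(\Big|\frac1m\sum_i(Y_i-\mathbb EY_i)\Big|>s\Big)\le C\exp(-cms^2/M^2). \tag{2.5}$$

Let $\mathrm{He}_\alpha$, $\alpha\in\mathbb N_0^N$, be the orthonormal Hermite polynomials. If $\gamma,\gamma'$ are jointly Gaussian standard vectors with cross-covariance $\varrho\,\mathrm{Id}$, then ([22], Section 1.1)

$$\mathbb E\,\mathrm{He}_\alpha(\gamma)\mathrm{He}_{\alpha'}(\gamma')=\delta_{\alpha\alpha'}\varrho^{|\alpha|}. \tag{2.6}$$

Finally, write $\partial_1=\partial/\partial z_1$, and fix $k\in C_c^\infty(\{|P|<1/2\})$ with $\|\partial_1k\|_2=1$. Let $\Psi$ be the convolution of $k$ with $\mathbb R^N$-valued space-time white noise. It is a smooth stationary Gaussian field, and $\partial_1\Psi(P)$ is a standard Gaussian vector. Its restrictions to sets at mutual distance at least $1$ are independent.

## 3. Generic Uniqueness of Solutions of the Evolution Equation

For $g\in V^*$, let $\mathcal S(g)$ be the set of solutions $x\in W$ of

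$$\dot x+A(t,x)=f(t,z,x)+g,\qquad x(0)=x_0. \tag{3.1}$$

**Hypothesis (A).** $A:I\times X\to X^*$ satisfies:

- (a) $t\mapsto A(t,x)$ is measurable, and $A(\cdot,0)\in V^*$;
- (b) $\|A(t,x)-A(t,y)\|_*\le b_1\|x-y\|$;
- (c) $\langle A(t,x)-A(t,y),x-y\rangle\ge c_1\|x-y\|^2-d|x-y|^2$, with $c_1>0$ and $d\ge0$.

**Hypothesis (F).** $f:G_T\times\mathbb R^N\to\mathbb R^N$ satisfies:

- (a) $f(P,\xi)$ is measurable in $P$ and continuous in $\xi$;
- (b) $|f(P,\xi)|\le b_2(1+|\xi|)$.

**Hypothesis (H₀).** Either $x_0\in L^\infty(G,\mathbb R^N)$, or $x_0\in H$ and $|f(P,\xi)-f(P,\xi')|\le b_3(1+|\xi-\xi'|)$.

We write $Ax$ and $f(x)$ for the Nemyckii operators.

**Lemma 1.** Assume (A) and (F).

(a) The problem $\dot x+Ax=h$, $x(0)=x_0$, has a unique solution $\Sigma(h)\in W$, which is Lipschitz in $(x_0,h)\in H\times V^*$.

(b) $\mathcal S(g)$ is nonempty, and solutions are bounded in $W$ for bounded data. If $x_k$ solves (3.1) with data converging to $(x_0,g)$ in $H\times V^*$, then a subsequence converges in $W$ to an element of $\mathcal S(g)$.

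**Proof.** Part (a) is the standard theorem on monotone evolution equations ([20], Chapter 30), together with the energy estimate. The bound in (b) follows from Gronwall's lemma. Existence follows from the Leray–Schauder theorem for the compact map $x\mapsto\Sigma(f(x)+g)$ on $L^2(G_T)$. A subsequence of $x_k$ converges in $L^2(G_T)$, hence so does $f(x_k)$, and (a) gives convergence in $W$. ∎

In Lemmas 2 to 6 we assume (A), (F) and the normalization

$$x_0=0,\qquad d=0,\qquad A(t,0)=0,\qquad f(P,0)=0. \tag{3.2}$$

We extend each $x\in W$ with $x(0)=0$ by zero for $t<0$, and by the Dirichlet heat flow for $t>T$. Then $x\in\mathcal E$ and $[x]\le C\|x\|_W$. Given $\Lambda$, we write $\zeta(t)=e^{-\Lambda|t|}$. The next proof uses Kaplan's Hilbert transform device ([23]).

**Lemma 2.** There is $C_0$ such that, for all $\Lambda\ge0$ and $w=\Sigma(h)-\Sigma(h')$,

$$\|\zeta w\|_\Lambda\le C_0\sup\{\langle\!\langle h-h',\zeta v\rangle\!\rangle:\ v\in\mathcal E,\ \|v\|_\Lambda\le1\}.$$

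**Proof.** Extend $h,h'$ by zero. The function $u=\zeta w$ lies in $L^2(\mathbb R,X)\cap H^1(\mathbb R,X^*)$ and satisfies

$$\dot u+\Lambda u+a=\zeta(h-h'),\qquad \|a(t)\|_*\le b'\|u(t)\|,\qquad\langle a(t),u(t)\rangle\ge c'\|u(t)\|^2,$$

where $b'=\max(b_1,1)$ and $c'=\min(c_1,1)$. The Hilbert transform $\mathcal H$ in time is skew on $L^2$ and preserves each term of $\|\cdot\|_\Lambda$. With the appropriate sign, $\int\langle\dot u,\mathcal Hu\rangle$ is a fixed positive multiple of the triple integral in $[u]^2$. Testing with $u+\frac{c'}{2b'}\mathcal Hu$ gives the result. ∎

We now decompose $f$. Put

$$\beta=\frac1{20D},\qquad\kappa=\frac{\beta}{300D},$$

and fix an integer $M\ge2/\kappa$. Let $f^\circ=\chi(\xi)f$, where $0\le\chi\le1$ is continuous, compactly supported, and equal to $1$ for $|\xi|\le2$. Set $f^\circ=0$ for $P\notin G_T$. Choose $\eta\in C_c^\infty(\mathbb R^N)$ with integral $1$ and vanishing moments of orders $1,\dots,M-1$. Define

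$$f_j(P,\cdot)=f^\circ(P,\cdot)*2^{jN}\eta(2^j\cdot),\qquad \delta_j(P)=\sup_{i\ge j}\sup_\xi|f_i(P,\xi)-f^\circ(P,\xi)|.$$

By continuity and dominated convergence,

$$\delta_j\le C,\qquad\|\delta_j\|_2\to0. \tag{3.3}$$

Let $\gamma$ be a standard Gaussian vector, $a>0$ and $j'>j$. Taylor's formula for the Gaussian smoothing of $f^\circ$ gives

$$|\mathbb E\,\nabla_\xi^m(f_{j'}-f_j)(P,\xi+a\gamma)|\le Ca^{-m}(2^{-j}/a)^M,\qquad m=0,1. \tag{3.4}$$

The main estimate concerns one band of scales of $f$.

**Lemma 3.** Let $\rho_0$ be a sufficiently small power of two, $\Lambda=\rho_0^{-2}$ and $\vartheta\in[\rho_0,1]$. Let $j<j'\le(1+\kappa)j$ be integers with $\ell:=2^{-j}\le\rho_0^{3/2}$, and put $F=f_{j'}-f_j$. There is a centered random function $\phi\in C_c^\infty(G_T,\mathbb R^N)$ with the following properties.

(a) $\mathbb E\|\phi\|_W^2\le Cj\big(2^{-2\kappa j}+\rho_0^2\vartheta^{-2}\|\delta_j\|_2^2\big)$ and $\mathbb E\|\phi\|_\infty\le C\ell^{1/2}$.

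(b) For each deterministic measurable $y:G_T\to\mathbb R^N$, with probability at least $1-\ell$,

$$|\langle\!\langle F(y+\phi+w)-F(y+\phi),\zeta v\rangle\!\rangle|\le C\vartheta\|\zeta w\|_\Lambda\|v\|_\Lambda$$

for all $v,w\in\mathcal E$ such that $\|\zeta w\|_\Lambda\le e^{-\Lambda T}(\rho_02^{-62\kappa j})^D$.

**Proof.** Put

$$R=2^{\lceil\kappa j\rceil},\qquad r=\ell R^2,\qquad L=\ell R^{12},\qquad L'=\ell R^{30}.$$

For small $\rho_0$ we have $R^{61}\ell^{4/5}\le\ell^{2/3}\le\rho_0$, so in particular $L'\le\rho_0$. Also

$$|F|\le2\delta_j,\qquad|\nabla_\xi F|\le CR/\ell,\qquad|\nabla_\xi^2F|\le CR^2/\ell^2. \tag{3.5}$$

*Step 1. Construction.* Let $\mathcal Q$ consist of the cells $Q$ of size $L'$ whose closed $L'$-neighborhood lies in $G_T$, and let $\Omega$ be their union. Let $\chi_Q$ be parabolic rescalings of one smooth cutoff, equal to $1$ near $\overline Q$ and supported in that neighborhood. With independent copies $\Psi^{Q,\rho}$ of $\Psi$, define

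$$\Psi^Q(t,z)=\sum_{\ell^2\le\rho\le r}\rho^2\,\Psi^{Q,\rho}(t/\rho^2,z/\rho),\qquad \sigma_Q=\frac1R+\frac{\rho_0}{\vartheta}\big((\delta_j^2)_Q\big)^{1/2},$$

$$\phi=\sum_{Q\in\mathcal Q}\sigma_Q\,\partial_1(\chi_Q\Psi^Q).$$

The variances of $\Psi^Q$ and $\nabla_z\Psi^Q$ are at most $Cr^4$ and $Cr^2$. Those of $\nabla_z^2\Psi^Q$ and $\partial_t\Psi^Q$ are at most $Cj$. Since $r\le L'$ and $\|\partial_1u\|_{V^*}\le\|u\|_2$, independence gives

$$\mathbb E\|\phi\|_W^2\le Cj\sum_Q\sigma_Q^2|Q|.$$

This is the first bound in (a).

As $\sigma_Q\le C$, the standard deviations of $\phi(P)$ and $\nabla_{t,z}\phi(P)$ are at most $Cr$ and $C\ell^{-2}$. The second bound follows from Gaussian moments and the Gagliardo–Nirenberg inequality $\|\phi\|_\infty\le C\|\phi\|_s^{9/10}\|\nabla_{t,z}\phi\|_s^{1/10}$, with $s=10(n+1)$.

For (b), put

$$h(P,\xi)=1_\Omega\big[F(P,y+\phi+\xi)-F(P,y+\phi)\big],\qquad\Gamma=\nabla_\xi h.$$

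The restrictions of $\phi$ to sets at mutual distance at least $r$ are independent. So (2.5) applies to quantities attached to cells of any one size $\rho\ge r$, classified by the parity of their indices.

*Step 2. Means of $\Gamma$.* On $\Omega$, the covariance of $\phi(P)$ is $a^2\mathrm{Id}$ with $a\ge r/R=\ell R$. Thus $|\mathbb E\Gamma|\le1$ by (3.4). Let $K$ be a cell of size $\rho\in[L,\rho_0]$, and divide it into $(\rho/r)^D$ cells of size $r$. By (2.5) and $D\ge3$, for fixed $\xi$,

$$|\Gamma(\cdot,\xi)_K|\le m_\rho:=C\big(1+R^2\ell^{-1}(r/\rho)^{3/2}\big) \tag{3.6}$$

except with probability $Ce^{-cR^2}$. Note that

$$\sum_{L\le\rho\le\rho_0}\rho\,m_\rho\le C\big(\rho_0+R^4(r/L)^{1/2}\big)\le C. \tag{3.7}$$

*Step 3. Oscillation of $\Gamma$.* For a cell $q\subset Q\in\mathcal Q$ of size $L$, with cosine basis $e_\nu$, put

$$Z_q(\xi)^2=\sum_{\nu\ne0}\omega_\nu^{-1}\Big|\int_q\Gamma(P,\xi)e_\nu\,dP\Big|^2 .$$

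By Parseval's identity, $Z_q^2\le L^2\int_q|\Gamma|^2\le CR^{26}|q|$. We claim that

$$\mathbb EZ_q(\xi)^2\le C\int_q(1+\delta_j^2/\sigma_Q^2). \tag{3.8}$$

Condition on all $\Psi^{Q'}$ with $Q'\ne Q$. On $Q$, the random part of $\phi$ is $\sigma_Qa\gamma(P)$, where

$$a^2=\sum_{\ell^2\le\rho\le r}\rho^2\in[r^2,\tfrac43r^2],\qquad\gamma=a^{-1}\partial_1\Psi^Q.$$

The field $\gamma$ is stationary, with standard Gaussian values and a scalar correlation function $\varrho$. We have $\varrho(P)=0$ for $|P|\ge r$. For $\ell^2\le|P|<r$, the scale $\rho\in(|P|/2,|P|]$ contributes nothing to the covariance, so $|\varrho(P)|\le1-\frac3{16}|P|^2/r^2$. Hence

$$\int|\varrho|^k\,dP\le C\lambda_k^D,\qquad\lambda_k=\ell^2+r/\sqrt k,\quad k\ge1. \tag{3.9}$$

Expand one entry of $\Gamma$ as $\sum_\alpha\Gamma_\alpha(P)\mathrm{He}_\alpha(\gamma(P))$. Differentiation in the $l$-th variable lowers the index $\alpha_l$ of $\mathrm{He}_\alpha$ by one and multiplies by $\sqrt{\alpha_l}$. So (3.5) and (3.4) give

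$$\sum_\alpha\frac{\Gamma_\alpha^2}{|\alpha|+1}\le\frac{4\delta_j^2}{\sigma_Q^2a^2},\qquad\sum_\alpha\Gamma_\alpha^2\le\frac{CR^2}{\ell^2},\qquad|\Gamma_0|\le1. \tag{3.10}$$

By (2.6), this entry contributes $\sum_\alpha\sum_{\nu\ne0}p_{\alpha\nu}/\omega_\nu$ to the conditional expectation of $Z_q^2$, where

$$p_{\alpha\nu}=\mathbb E\Big|\int_q\Gamma_\alpha\mathrm{He}_\alpha(\gamma)e_\nu\Big|^2.$$

Parseval's identity gives $\sum_\nu p_{\alpha\nu}=\int_q\Gamma_\alpha^2$. For $\alpha\ne0$, put $\lambda=\lambda_{|\alpha|}$. Then (2.6), (3.9), Young's inequality and $e_\nu^2\le CL^{-D}$ give

$$p_{\alpha\nu}\le C(\lambda/L)^D\int_q\Gamma_\alpha^2 .$$

For $m\ge1$, at most $Cm^D$ indices satisfy $L^2\omega_\nu\le m^2$. Since $D>2$, it follows that

$$\sum_{0<\omega_\nu\le\lambda^{-2}}\omega_\nu^{-1}\le CL^2(L/\lambda)^{D-2}.$$

Use the bound on $p_{\alpha\nu}$ when $\omega_\nu\le\lambda^{-2}$, and Parseval's identity for the other indices. This yields

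$$\sum_{\nu\ne0}\frac{p_{\alpha\nu}}{\omega_\nu}\le C\lambda^2\int_q\Gamma_\alpha^2\le C\Big(\ell^4+\frac{r^2}{|\alpha|+1}\Big)\int_q\Gamma_\alpha^2 .$$

The term $\alpha=0$ is at most $L^2|q|$. Summing over $\alpha$ with (3.10) proves (3.8).

There are $R^{18D}\ge R^{54}$ cells $q$ in $Q$. Apply (2.5), with $s=1$, to the variables $Z_q^2/|q|$. By (3.8) and the choice of $\sigma_Q$,

$$\sum_{q\subset Q}Z_q(\xi)^2\le C(\vartheta/\rho_0)^2|Q| \tag{3.11}$$

except with probability $Ce^{-cR^2}$.

Impose (3.6) and (3.11) for all the cells concerned which meet $G_T$, and for all $\xi$ in an $\ell^3$-net of the ball $|\xi|\le\ell^{-D}$. The number of conditions is polynomial in $1/\ell$, while $R\ge\ell^{-\kappa}$. So they all hold with probability at least $1-\ell$. By (3.5) they extend to the whole ball, with larger constants. We now work on this event.

*Step 4. The estimate on one cell.* On $Q\in\mathcal Q$, write

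$$v-v_Q=(v-E_Lv)+\sum_{L\le\rho<L'}(E_\rho v-E_{2\rho}v).$$

Use (2.1) and (3.11) on the first term, and (2.1), (3.6), (3.7) on the sum. For each entry of $\Gamma$ and each component of $v$, we obtain

$$\Big|\int_Q\Gamma(P,\xi)(v-v_Q)\Big|\le C\frac{\vartheta}{\rho_0}|Q|^{1/2}[v]_Q,\qquad|\xi|\le\ell^{-D}. \tag{3.12}$$

Let $K$ be a cell of size $\rho_0$ meeting $\Omega$. By (2.4), the assumption on $w$ gives

$$\|w\|_{\Lambda,K}\le C(\rho_0R^{-62})^D. \tag{3.13}$$

In particular, the means of $w$ on subcells of size at least $L'$ lie in the ball $|\xi|\le\ell^{-D}$. Put $\bar w=E_{L'}w$ and $w'=w-\bar w$, and define $\bar v,v'$ in the same way. Then

$$\begin{aligned}h(w)\cdot v={}&h(\bar w)\cdot\bar v+h(\bar w)\cdot v'+\Gamma(\bar w)w'\cdot\bar v\\&+[h(w)-h(\bar w)]\cdot v'+[h(w)-h(\bar w)-\Gamma(\bar w)w']\cdot\bar v .\end{aligned}$$

We bound the five integrals over $K$ in terms of $\Pi=\|w\|_{\Lambda,K}\|v\|_{\Lambda,K}$.

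For the first, put $T_\rho=\int_Kh(E_\rho w)\cdot E_\rho v$. On a cell of size $\rho$, the mean of $h(\cdot,\xi)$ vanishes at $\xi=0$ and is $m_\rho$-Lipschitz on the ball. Therefore, for $L'\le\rho<\rho_0$,

$$|T_\rho-T_{2\rho}|\le m_\rho\int_K\big(|E_\rho w-E_{2\rho}w||E_\rho v|+|E_{2\rho}w||E_\rho v-E_{2\rho}v|\big)\le C\rho\,m_\rho\,\rho_0\Pi.$$

Also $|T_{\rho_0}|\le m_{\rho_0}\rho_0^2\Pi$. By (3.7), $|T_{L'}|\le C\rho_0\Pi$.

Since $h(\bar w)=\int_0^1\Gamma(s\bar w)\bar w\,ds$, (3.12) bounds the second and third integrals by

$$C\frac\vartheta{\rho_0}\big(\|w\|_{L^2(K)}[v]_K+[w]_K\|v\|_{L^2(K)}\big)\le C\vartheta\Pi.$$

By (3.5) and (2.1), the fourth is at most $CR\ell^{-1}L'^2\Pi\le C\rho_0\Pi$.

The last bracket is at most $C\min(s,s^2)\le Cs^{1+1/D}$, where $s=R|w'|/\ell$. By Hölder's inequality, (2.1), (2.2) and (3.13), the fifth integral is at most

$$C(R^{31}[w]_K)^{1+1/D}\|v\|_{\Lambda,K}\le C\rho_0\Pi .$$

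Altogether, $|\int_Kh(w)\cdot v|\le C\vartheta\Pi$.

*Step 5. Summation.* Apply Step 4 with $\zeta v$ in place of $v$. The time length of $K$ is $1/\Lambda$, so (2.4) gives

$$\|w\|_{\Lambda,K}\|\zeta v\|_{\Lambda,K}\le C\|\zeta w\|_{\Lambda,K}\|v\|_{\Lambda,K}.$$

Summing over $K$ by the Cauchy–Schwarz inequality gives the required bound on $\Omega$. The rest of $G_T$ lies in $G_T^{2L'}$. By (3.5) and (2.3), it contributes at most

$$CR\ell^{-1}L'^{9/5}[\zeta w][v]\le C\rho_0[\zeta w][v].\qquad∎$$

For a large integer $J$, let $\Lambda=\rho_0^{-2}$ from now on be the largest power of four with

$$e^{\Lambda T}\le2^{\beta J/4}.$$

Thus $cJ\le\Lambda\le CJ$.

**Lemma 4.** For all large $J$ there is $\phi_J\in C_c^\infty(G_T,\mathbb R^N)$ such that $\|\phi_J\|_\infty\le1$, $\|\phi_J\|_W\to0$ as $J\to\infty$, and

$$|\langle\!\langle f_J(\phi_J+w)-f_J(\phi_J),\zeta v\rangle\!\rangle|\le\frac1{2C_0}\|\zeta w\|_\Lambda\|v\|_\Lambda$$

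for all $v,w\in\mathcal E$ with $\|\zeta w\|_\Lambda\le2^{-\beta J/2}$.

**Proof.** Let $j_0$ be the least integer with $2^{-j_0}\le\rho_0^{3/2}$. Define $j_{i+1}=\min(J,\lfloor(1+\kappa)j_i\rfloor)$ until $J$ is reached. We have $j_0\to\infty$ as $J\to\infty$, so for large $J$ every ratio $j_{i+1}/j_i$, except possibly the last, is at least $1+\kappa/2$.

Fix $\varepsilon\in(0,1)$ and put $\vartheta_i=\varepsilon(j_i/J)^{1/4}$. Then $\sum\vartheta_i\le C\varepsilon$, and $\vartheta_i\ge\rho_0$ for large $J$. Take independent fields $\phi^i$ from Lemma 3 for $(j_i,j_{i+1},\vartheta_i)$, and let $\phi=\sum\phi^i$. Then $\mathbb E\|\phi\|_\infty\to0$. Moreover, by (3.3) and $\rho_0^2J\le C$,

$$\mathbb E\|\phi\|_W^2\le C\sum_ij_i2^{-2\kappa j_i}+C\varepsilon^{-2}\rho_0^2\|\delta_{j_0}\|_2^2\sum_i(j_iJ)^{1/2}\le o(1)+C\varepsilon^{-2}\|\delta_{j_0}\|_2^2\to0 .$$

Apply Lemma 3(b) conditionally on $y=\phi-\phi^i$. With probability tending to one, it holds for all $i$. Its smallness condition is met, because for large $J$

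$$e^{-\Lambda T}(\rho_02^{-62\kappa J})^D\ge\rho_0^D\,2^{-(1/4+62/300)\beta J}\ge2^{-\beta J/2}.$$

The remaining function $f_{j_0}$ has Lipschitz constant at most $C\rho_0^{-3/2}=C\rho_0^{1/2}\Lambda$. So the desired estimate holds with constant $C(\varepsilon+\rho_0^{1/2})$. Fix $\varepsilon$ small enough, and choose a realization of $\phi$ by Markov's inequality. ∎

The scales below $2^{-J}$ are treated differently, using the fact that the state solves the equation.

**Lemma 5.** For all large $J$ and every $g'$ with $\|g'\|_{V^*}\le1$, there is $g''$ with $\|g''\|_{V^*}\le C2^{-\beta J}$ such that

$$[f^\circ(x)-f_J(x)]_*\le C2^{-\beta J}\qquad\text{for every }x\in\mathcal S(g'+g'').$$

**Proof.** For $j\ge J$ we use new parameters

$$\ell=2^{-j},\quad R=2^{\lceil\beta j\rceil},\quad L=\ell R^{13},\quad\theta=\ell^2R^{16},\quad\tau=\ell^2R^{20},$$

and put $F=f_{j+1}-f_j$. Choose $\chi_j\in C_c^\infty(G_T)$, equal to $1$ outside $G_T^L$, with $|\nabla_z^k\chi_j|\le CL^{-k}$ for $k\le2$ and $|\partial_t\chi_j|\le CL^{-2}$. With independent copies $\Psi^j$ of $\Psi$, set

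$$\psi_j=\ell RL\,\partial_1\big(\chi_j\,\Psi^j(t/\theta,z/L)\big),\qquad g''=\sum_{j\ge J}\dot\psi_j,\qquad g=g'+g''.$$

Then

$$\mathbb E\|\psi_j\|_V\le C\ell R/L=CR^{-12},\qquad\mathbb E\|\dot\psi_j\|_{V^*}\le C\ell RL/\theta=CR^{-2}. \tag{3.14}$$

In particular, the series converges almost surely.

*Step 1. A finite set of right-hand sides.* By Lemma 1, $\|f(x)\|_2\le M_1$ for all solutions with force of norm at most $2$. Project $L^2(G_T)$ orthogonally onto the functions which are constant on the intersections of $G_T$ with cells of size $R^{-11}$. By (2.1) and duality, this changes $p$ by at most $CR^{-11}\|p\|_2$ in the norm $[\cdot]_*$. The range has dimension at most $CR^{11D}$. Taking an $R^{-11}$-net of its ball of radius $M_1$, we find a deterministic set $\mathcal N_j$ such that

$$\log\#\mathcal N_j\le CR^{12D},\qquad\min_{p\in\mathcal N_j}[p'-p]_*\le CR^{-11}\ \text{ whenever }\|p'\|_2\le M_1. \tag{3.15}$$

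*Step 2. Averaging in time.* Let $\mathcal M$ denote averaging in $t$ alone over the intervals $[i\tau,(i+1)\tau)$. Then $\|v-\mathcal Mv\|_2\le\sqrt\tau\,[v]$. For $p\in\mathcal N_j$, put

$$y=\Sigma(g-\dot\psi_j+p),\qquad\Theta=\sup_{|\xi|\le1}\big|\mathcal M\,F(y+\psi_j+\xi)\big|.$$

The function $y$ is independent of $\psi_j$, and we condition on it.

Suppose that the averaging segment through $P$ lies in $G_T\setminus G_T^L$. On it, $\psi_j$ has covariance $(\ell R)^2\mathrm{Id}$, so the expectation of $F(y+\psi_j+\xi)$ has modulus at most $C/R$ by (3.4). Divide the segment into $R^4$ intervals of length $\theta$. Apply (2.5), with $s=1/R$, to each $\xi$ in an $\ell/R$-net of the unit ball. This gives

$$\mathbb P(\Theta(P)>C/R)\le C(R/\ell)^Ne^{-cR^2}.$$

The other points at which $\Theta$ can be nonzero have measure at most $CL\le CR^{-2}$. Since $\Theta$ is bounded, $\mathbb E\|\Theta\|_2^2\le CR^{-2}$.

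The contributions of the time intervals to $\|\Theta\|_2^2$ are each at most $C\tau$. Those with even index are independent, as are those with odd index. By (2.5),

$$\mathbb P(\|\Theta\|_2>C/R)\le C\exp(-cR^{-4}/\tau)=C\exp(-cR^{-24}\ell^{-2}).$$

Since $(12D+24)\beta\le1$, we have $R^{-24}\ell^{-2}\ge cR^{12D}/\ell$. So we may take a union over $\mathcal N_j$. Together with (3.14), this shows that with probability at least $1-C/R$,

$$\|\psi_j\|_V\le R^{-11},\qquad\|\dot\psi_j\|_{V^*}\le R^{-1},\qquad\|\Theta\|_2\le C/R\ \text{ for all }p\in\mathcal N_j. \tag{3.16}$$

For large $J$, fix a realization satisfying (3.16) for all $j\ge J$. Then $\|g''\|_{V^*}\le C2^{-\beta J}\le1$.

*Step 3. An arbitrary solution.* Let $x\in\mathcal S(g)$ and $j\ge J$. Choose $p$ by (3.15) for $p'=f(x)$. We have

$$x=\Sigma(g+f(x)),\qquad y+\psi_j=\Sigma\big(g+p+A(y+\psi_j)-Ay\big).$$

By Lemma 2 with $\Lambda=0$, the function $e=x-y-\psi_j$ satisfies $[e]\le CR^{-11}$. Hence $\|e-\mathcal Me\|_2\le C\ell/R$. Put $\tilde F=F(y+\psi_j+\mathcal Me)$. As $F$ is bounded and $C/\ell$-Lipschitz,

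$$\|F(x)-\tilde F\|_2\le C/R,\qquad|\mathcal M\tilde F|\le\Theta+C|\mathcal Me|.$$

For $v\in\mathcal E$, it follows that

$$\Big|\int\tilde F\cdot v\Big|\le\|\mathcal M\tilde F\|_2\|v\|_2+\|\tilde F\|_2\|v-\mathcal Mv\|_2\le C(R^{-1}+\sqrt\tau)[v].$$

Thus $[f_{j+1}(x)-f_j(x)]_*\le C2^{-\beta j}$. Sum over $j\ge J$ and use (3.3). ∎

**Lemma 6.** There are $g_J\to0$ in $V^*$ such that $\sup\{\|x\|_W:x\in\mathcal S(g_J)\}\to0$.

**Proof.** Take $\phi=\phi_J$ from Lemma 4, and put $g'=\dot\phi+A\phi-f_J(\phi)$. By (3.2) and (3.3), $g'\to0$ in $V^*$. Let $g_J=g'+g''$, with $g''$ from Lemma 5, and let $x\in\mathcal S(g_J)$.

Where $f(x)\ne f^\circ(x)$, we have $|x|>2$ and so $|x-\phi|\ge|x|/2$. Therefore

$$f(x)-f^\circ(x)=B(P)(x-\phi)$$

for a measurable matrix $B$ with $|B|\le C$. Put $e=f^\circ(x)-f_J(x)+g''$, so that $[e]_*\le C2^{-\beta J}$. Keeping $B$ and $e$ fixed, consider for $s\in[0,1]$

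$$\dot y_s+Ay_s=g'+f_J(y_s)+B(y_s-\phi)+se,\qquad y_s(0)=0 .$$

The right side is Lipschitz in $y_s$. By Lemma 1(a), the solution is unique and continuous in $s$ with values in $W$. Hence $y_0=\phi$ and $y_1=x$.

Let $\mu(s)=\|\zeta(y_s-\phi)\|_\Lambda$. Whenever $\mu(s)\le2^{-\beta J/2}$, Lemmas 2 and 4 and (2.4) give

$$\mu(s)\le\Big(\frac12+\frac C\Lambda\Big)\mu(s)+C2^{-\beta J}.$$

Since $\mu$ is continuous and $\mu(0)=0$, we get $\mu(1)\le C2^{-\beta J}$ for large $J$. Thus

$$\|x-\phi\|_V\le e^{\Lambda T}\mu(1)\le C2^{-3\beta J/4}.$$

So $x\to0$ in $V$, uniformly over $\mathcal S(g_J)$. Then $f(x)\to0$ in $L^2(G_T)$, and $x=\Sigma(g_J+f(x))\to0$ in $W$. ∎

We now drop the normalization (3.2).

**Theorem 1.** Assume (A), (F) and (H₀). There is a dense $G_\delta$ set $\mathcal R\subset V^*$, depending on $A$, $f$ and $x_0$, with the following properties.

(a) For $g\in\mathcal R$, problem (3.1) has exactly one solution $x_g$. Any solutions whose data tend to $(x_0,g)$ in $H\times V^*$ converge to $x_g$ in $W$.

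(b) For every $g\in V^*$ and every $x\in\mathcal S(g)$, there are $g_k\in\mathcal R$ such that $g_k\to g$ in $V^*$ and $x_{g_k}\to x$ in $W$.

**Proof.** Let $x\in\mathcal S(g)$ and $\varepsilon>0$. By Lemma 1, the set

$$O=\{\tilde g:\ \|\tilde g-g\|_{V^*}<\varepsilon,\ \ \|\tilde x-x\|_W<\varepsilon\text{ for all }\tilde x\in\mathcal S(\tilde g)\}$$

is open. We show that it is nonempty.

If $x_0$ is bounded, approximate $\dot x-\Delta x$ in $V^*$ by a bounded function. Let $\bar x$ solve the heat equation with this right side and initial value $x_0$. Then $\bar x$ is bounded and as close to $x$ in $W$ as we wish. In the other case of (H₀), take $\bar x=x$. In both cases $\bar g=\dot{\bar x}+A\bar x-f(\bar x)$ is as close to $g$ as we wish. The maps

$$w\mapsto A(t,\bar x+w)-A(t,\bar x)+dw,\qquad \xi\mapsto f(P,\bar x+\xi)-f(P,\bar x)+d\xi$$

satisfy (A), (F) and (3.2). Applying Lemma 6 to them, we find $\bar g+g_J\in O$ for large $J$.

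It follows that each open set $\{g:\operatorname{diam}\mathcal S(g)<1/k\}$ is dense. Their intersection $\mathcal R$ is dense by Baire's theorem, and Lemma 1(b) gives (a). Since $\mathcal R$ meets every set $O$, (b) follows. ∎

## 4. Admissible Trajectories and Optimal Controls

Let $U$ be a compact metric space, and let $\mathcal U_{ad}$ be the set of measurable maps $u:G_T\to U$. Denote by $\mathcal S(g,u)$ the solution set of

$$\dot x+A(t,x)=f(t,z,x,u)+g,\qquad x(0)=x_0. \tag{4.1}$$

The cost is

$$\mathcal J(x,u)=\Phi(x)+\int_{G_T}\mathcal L(P,x(P),u(P))\,dP.$$

**Hypothesis (F\*).** $f(P,\xi,u)$ is measurable in $P$ and continuous in $(\xi,u)$. Conditions (F)(b) and (H₀) hold uniformly in $u$.

**Hypothesis (L).**

- (a) $\Phi$ is continuous on $\mathcal C=V\cap C(I,H)$;
- (b) $\mathcal L$ is measurable in $P$ and continuous in $(\xi,u)$;
- (c) $|\mathcal L(P,\xi,u)|\le a(P)+b_4|\xi|^2$, with $a\in L^1(G_T)$.

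No convexity is assumed. A *relaxed control* is a measurable family $\mu=(\mu_P)$ of probability measures on $U$. Relaxed pairs $(x,\mu)$ and their costs are defined by integrating $f$ and $\mathcal L$ against $\mu_P$. We use two facts from [24], Section IV.2: in the weak\* topology of the dual of $L^1(G_T,C(U))$, the relaxed controls form a compact metrizable set, and the ordinary controls are dense in it.

**Theorem 2.** Assume (A), (F\*) and (L). For every $g$ in a residual subset of $V^*$, the following holds. For each relaxed pair $(x,\mu)$ there are $u_k\in\mathcal U_{ad}$ such that $\mathcal S(g,u_k)$ consists of one trajectory $x_k$, and

$$x_k\to x\ \text{ in }\mathcal C,\qquad\mathcal J(x_k,u_k)\to\mathcal J(x,\mu).$$

In particular, for these $g$,

$$\min_{\text{relaxed pairs}}\mathcal J(x,\mu)=\inf_{u\in\mathcal U_{ad}}\ \min_{x\in\mathcal S(g,u)}\mathcal J(x,u)=\inf_{u\in\mathcal U_{ad}}\ \max_{x\in\mathcal S(g,u)}\mathcal J(x,u). \tag{4.2}$$

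**Proof.** Let $\mathcal B$ be a countable base of $\mathcal C\times\mathbb R$. For $B\in\mathcal B$, put

$$O(B,u)=\{g:(x,\mathcal J(x,u))\in B\text{ for all }x\in\mathcal S(g,u)\},\qquad O(B)=\bigcup_{u\in\mathcal U_{ad}}O(B,u).$$

These sets are open by Lemma 1. Since $V^*$ is separable, one countable set $\mathcal U_0\subset\mathcal U_{ad}$ gives all the unions $O(B)$. For fixed $u$, Theorem 1 applies to (4.1) and gives a set $\mathcal R_u$. The boundary of an open set is nowhere dense, so

$$\mathcal R'=\bigcap_{u\in\mathcal U_0}\mathcal R_u\ \setminus\bigcup_{B\in\mathcal B}\partial O(B)$$

is residual.

Let $g\in\mathcal R'$, let $(x,\mu)$ be a relaxed pair, and let $B\in\mathcal B$ contain $(x,\mathcal J(x,\mu))$. Choose ordinary controls $v_k\to\mu$. Then $p_k=f(x,v_k)-f(x,\mu)$ tends weakly to zero in $L^2(G_T)$. Let $e_k\in W$ solve $\dot e_k-\Delta e_k=p_k$ with $e_k(0)=0$. By compactness $e_k\to0$ in $L^2(G_T)$, and by the energy identity $e_k\to0$ in $\mathcal C$. The function $y_k=x+e_k$ belongs to $\mathcal S(g_k,v_k)$, where

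$$g_k=g+(Ay_k-Ax)+\Delta e_k+f(x,v_k)-f(y_k,v_k).$$

Compactness of $U$ and Vitali's theorem give $g_k\to g$ in $V^*$ and $\mathcal J(y_k,v_k)\to\mathcal J(x,\mu)$. So $(y_k,\mathcal J(y_k,v_k))\in B$ for large $k$.

By Theorem 1(b), these $g_k$ lie in the closure of $O(B)$, and hence so does $g$. Since $g\notin\partial O(B)$, we have $g\in O(B,u)$ for some $u\in\mathcal U_0$. As $g\in\mathcal R_u$, this control has exactly one trajectory. Letting $B$ shrink proves the first assertion, and with it the equality of the three infima in (4.2).

It remains to show that the relaxed infimum is attained. A minimizing sequence has a subsequence with $\mu_k\to\mu$ and $x_k\to x$ in $L^2(G_T)$. The energy estimate for $x_k-x_l$ gives convergence in $\mathcal C$. Also $f(x_k,\mu_k)\to f(x,\mu)$ weakly in $L^2(G_T)$. So the equation and the cost pass to the limit. ∎

The middle quantity in (4.2) is the value of the problem over pairs, which is the formulation of [1]. The last is the cost a controller can guarantee whichever solution occurs.

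## 5. Examples

**Example 1.** Consider the system

$$\partial_tx-\operatorname{div}a(t,z,x,\nabla x)+a_0(t,z,x,\nabla x)=f(t,z,x,u)+g,\qquad x=0\ \text{ on }I\times\partial G.$$

Suppose that $a$ and $a_0$ are measurable in $(t,z)$, uniformly Lipschitz in the other variables, and square integrable when those variables vanish. Suppose also that $a$ is uniformly strongly monotone in the gradient. Then (A) follows from Young's inequality, and Theorems 1 and 2 apply under (F\*) and (L). This includes strongly coupled systems with no comparison principle.

**Example 2.** The exceptional forces cannot be removed. The following is a parabolic form of the example of Pliś ([4]):

$$\partial_tx_1-\Delta x_1=u\in\{-1,1\},\qquad\partial_tx_2-\Delta x_2=|x_1|+\sqrt{|x_2|},\qquad x(0)=0.$$

Here $g=0$, and $x=0$ is a relaxed trajectory. For an ordinary control, $x_1$ does not vanish identically on any initial time interval. Fix a ball $B\Subset G$. By positivity of the heat kernel, $x_2$ has a positive lower bound on $[t_0,T]\times B$ for each $t_0>0$.

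Let $0\le\varphi\le1$ be a first Dirichlet eigenfunction of $B$. For a small $\varepsilon$ independent of $t_0$, the function $\varepsilon(t-t_0)^2\varphi$ is a subsolution of the second equation on $[t_0,T]\times B$. Comparison applies because the square root is Lipschitz away from zero. Letting $t_0\to0$ gives $x_2\ge\varepsilon t^2\varphi$. So ordinary trajectories do not approach zero.

**Example 3.** Finally, we show that generic uniqueness fails without a space variable. The notation below is independent of Section 3.

**Theorem 3.** For every $\alpha\in(0,1/2)$ there are an integer $m$ and a bounded map $f:I\times\mathbb R^m\to\mathbb R^m$, measurable in $t$ and uniformly $\alpha$-Hölder in $x$, such that

$$\dot x=f(t,x)+g(t),\qquad x(0)=x_0,$$

has a continuum of solutions for every $x_0\in\mathbb R^m$ and every $g\in L^2(I,\mathbb R^m)$.

**Proof.** Choose $\nu\in(0,1)$ with $\gamma:=2+\alpha-3\nu/2<1$. Choose an integer $k$ and $b>1$ with $b\gamma<1-1/k$, and then an integer $B\ge2$ with $b^B\alpha\ge3$. Let $m=kB$, and divide $x$ into blocks $x^{(j)}\in\mathbb R^k$, indexed modulo $B$. For a small $\lambda_1$, put

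$$\lambda_{j+1}=\lambda_j^b,\quad n_j=\lceil\lambda_j^{-\nu/k}\rceil,\quad K_j=n_j^k,\quad\theta_j=K_j\lambda_j^2,\quad p_j=\tfrac14\lambda_j^\alpha\theta_j\sqrt{K_j}.$$

Then $p_j$ is comparable to $\lambda_j^\gamma$. Hence, for large $j$,

$$p_{j+1}\ge2\pi n_j\lambda_j. \tag{5.1}$$

Let $e$ be a coordinate vector of block $j$. A *$j$-slot for $e$* is a time interval consisting of $k$ consecutive $(j+1)$-slots, one for each coordinate of block $j+1$, followed by intervals $I_1,\dots,I_{K_j}$ of length $\theta_j$. On $I_l$ we set

$$f(t,x)=\lambda_j^\alpha\sin(\omega_l\cdot x^{(j+1)})\,e,$$

where the $\omega_l$ enumerate $(n_j\lambda_j)^{-1}\{1,3,\dots,2n_j-1\}^k$. A $j$-slot has finite length $T_j=\sum_{i\ge0}k^iK_{j+i}\theta_{j+i}$. Take $\lambda_1$ so small that $T_1\le\min(1,T)$, let $[0,T_1]$ be a $1$-slot, and put $f=0$ wherever it is not yet defined. Then $f$ is bounded and uniformly $\alpha$-Hölder.

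Fix $g$. In the *model of depth $J$*, replace $f$ on each $J$-slot for $e$ by $se$, where the constant $s\in[-\lambda_J^\alpha,\lambda_J^\alpha]$ may be chosen separately in each such slot. The *displacement* in a slot for $e$ is the integral over that slot of the $e$-component of the model field along the trajectory.

We claim that there is $j_*$, independent of $J$, such that for $j_*\le j\le J$ every displacement in $[-p_j/2,p_j/2]$ can be achieved in any $j$-slot, from any starting point. This holds for $j=J$, because $\lambda_J^\alpha T_J\ge p_J$. Assume it for $j+1$.

If block $j+1$ equals $y$ at the start $t_0$ of $I_1$, the intervals $I_l$ contribute

$$\mathcal D(y)=\lambda_j^\alpha\sum_l\operatorname{Im}\big(a_l\exp(\mathrm i\,\omega_l\cdot y)\big),\qquad a_l=\int_{I_l}\exp\Big(\mathrm i\,\omega_l\cdot\int_{t_0}^tg^{(j+1)}\Big)dt.$$

If $\int_{I_l}|g|>\lambda_j/(4\sqrt k)$, then $\int_{I_l}|g|^2\ge1/(16kK_j)$. For large $j$, the integral of $|g|^2$ over any $j$-slot is below $1/(32k)$, so this happens for at most half of the indices. For the others, the phase varies by at most $1/2$, and $|a_l|\ge\theta_j/2$. By Parseval's identity, $\max|\mathcal D|\ge p_j$. Shifting $y_1$ by $\pi n_j\lambda_j$ changes the sign of $\mathcal D$. Hence $\mathcal D$ takes both values $\pm p_j$.

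By (5.1) and the induction hypothesis, each coordinate of $y$ can be given any value modulo the period $2\pi n_j\lambda_j$ by its own subslot, up to the effect of the other subslots. Those move it only at levels greater than $j+B$, hence by at most $\lambda_{j+B}^\alpha\le\lambda_j^3$. This changes $\mathcal D$ by $O(p_j\sqrt{K_j}\lambda_j^2)=o(p_j)$. Likewise, the subslots contribute at most $\lambda_j^3=o(p_j)$ in direction $e$.

So displacements above $p_j/2$ and below $-p_j/2$ both occur. The displacement is a continuous function of finitely many constants $s$, which range over a cube. The claim follows.

Fix $j=j_*$ and $\sigma\in[-p_j/2,p_j/2]$. The interval $[0,T_j]$ is a $j$-slot for some $e$. For each $J$, take a model trajectory from $x_0$ with displacement $\sigma$. It solves the true equation up to an error of at most $2\lambda_J^\alpha$. By the Arzelà–Ascoli theorem, a subsequence converges to a solution with

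$$e\cdot x(T_j)=e\cdot\Big(x_0+\int_0^{T_j}g\Big)+\sigma .$$

Carathéodory's theorem extends it to $I$. Different values of $\sigma$ give different solutions. ∎

After subtracting $x$ from both sides, this system satisfies the abstract hypotheses (A) and (F) of [1], with $X=Y=H=\mathbb R^m$ and the force absorbed in the principal operator. So those hypotheses alone do not imply generic uniqueness.
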